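# A (4+ε)-Approximation for Weighted Reordering Buffer Management via Block Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the offline weighted Reordering Buffer Management problem. A sequence of $n$ colored elements is permuted using a buffer of size $k$. Each run of color $c$ in the output costs $w_c$, and the total cost is to be minimized. Im and Moseley gave a randomized $O(\log\log\log k\gamma)$-approximation, where $\gamma$ is the ratio of the largest weight to the smallest.

For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(4+\varepsilon)$-approximation. It handles every $k$ and arbitrary positive weights, and it uses no extra buffer space. We recast the problem as one of cutting color blocks. A linear program supplies a first set of cuts, and a dynamic program completes it to a feasible solution.

## 1 Introduction

A buffer in front of a machine lets the machine group similar requests and avoid costly changeovers. Räcke, Sohler and Westermann [15] modeled this by the Reordering Buffer Management problem. Colored elements enter a buffer of size $k$ in a given order. Whenever the buffer is full, one of them must leave. In the weighted problem, starting a run of color $c$ in the output costs $w_c>0$. We consider the offline setting, in which the whole sequence is known.

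The problem is NP-hard even with equal weights [2,9]. For that case Avigdor-Elgrabli and Rabani [5] found the first constant-factor approximation, and Im and Moseley [13] lowered the constant to roughly 66. General weights have been harder. Im and Moseley obtained the ratio $O(\log\log k\gamma)$ in [13]. They improved it to $O(\log\log\log k\gamma)$ in [14] by rounding a linear program with variants of knapsack covering inequalities. To our knowledge, this is the best published polynomial-time guarantee.

**Results:** We obtain a small constant ratio for all weights.

**Theorem 1.** *For every $\varepsilon>0$ there is a deterministic $(4+\varepsilon)$-approximation algorithm for offline weighted Reordering Buffer Management, for any buffer size and any positive rational weights. On an input of length $|I|$ it runs in time $f(\varepsilon)\,|I|^{O(1)}$, for a function $f$ of $\varepsilon$ alone.*

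The theorem also improves the published constants for equal weights. The factor $f(\varepsilon)$ is very large, and we do not obtain an approximation scheme.

**Related Work:** Online algorithms for weighted colors appear in [3,4,10]. Every online algorithm has competitive ratio $\Omega(\log\log k)$ [1]. Approximations that use a larger buffer appear in [9,10].

Several of our tools come from earlier work.

- Color-block variables are used in [5,13,14].
- Reserving about $k/\log k\gamma$ buffer space at constant-factor cost is due to [3] and is used in [14]. Our Lemma 4 is a statement of this kind, with an explicit constant and time-dependent slack.
- Guessing monotone step profiles across a split point comes from the quasi-polynomial schemes for unsplittable flow [7] and its covering version [12]. Remembering only a few levels of a decomposition is in the spirit of [11].
- We also use earliest-release-date sequencing, shifting [6], rounding with alterations for intervals [8], and pessimistic estimators [16].

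**Organization:** Section 2 gives the cutting formulation, the linear program and some structural lemmas. Section 3 explains the approach informally. Section 4 defines the algorithm, and Section 5 proves Theorem 1.

## 2 Preliminaries

We name the elements by their arrival times $1,\dots,n$ and put $\kappa=k-1$. An output order is feasible exactly when, for every $q$, the element in position $q$ is at most $q+\kappa$. We may assume $1\le\kappa<n$. By an exchange argument, we may also assume that each color leaves in arrival order.

As in the integer program of [14], every run is charged, including the first. If the first run is free, try every choice for it and apply the algorithm to the remaining sequence.

**Blocks and Loads:** A *block* $B$ is a nonempty set of elements that are consecutive within one color. Let $w_B$ be the weight of that color and $z_B$ the last element of $B$. A *partition* divides all elements into blocks and costs $\sum_B w_B$.

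Element $i\in B$ is *cleared* at time
$$d(i)=z_B-|\{j\in B:j>i\}|\ \ge\ i .$$
The *load* of a set of elements at time $t$ is the number of its members with $i\le t<d(i)$. Let $L(t)$ be the total load. A partition is *feasible* if $L(t)\le\kappa$ for all $t$.

**Lemma 1.** *The runs of an optimal output form a feasible partition. Conversely, outputting the blocks of a feasible partition in nondecreasing order of $z_B-|B|$ gives a feasible output.*

*Proof.* If $i\in B$ has position $q$, then $z_B$ has position $q+z_B-d(i)$. Hence $d(i)\le q+\kappa$. The first $t-\kappa$ elements output are therefore cleared by time $t$, and $L(t)\le\kappa$.

Conversely, the first element of $B$ is cleared at time $\tau=z_B-|B|+1$. At least $\tau-1-\kappa$ elements are cleared before $\tau$, and their blocks precede $B$. So the $r$-th element $i$ of $B$ gets position at least $\tau-1-\kappa+r=d(i)-\kappa\ge i-\kappa$. ∎

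**Cuts:** Let block $J$ have elements $i_1<\dots<i_p$. It is *open* at time $t$ if $i_1\le t<i_p$. Define
$$N_J(t)=|J\cap[1,t]|,\qquad h_b=i_b-b,\qquad \varphi_b(t)=\min\{b,\max\{0,t-h_b\}\}.$$
The sequence $h_b$ is nondecreasing.

A *cut at $b$* splits $J$ after $i_b$ and adds $w_J$ to the cost. Suppose we cut at a set $K\subseteq\{1,\dots,p-1\}$. Then $i_j$ is cleared at time $h_b+j$, where $b$ is the least member of $K\cup\{p\}$ with $b\ge j$. So the number of elements of $J$ cleared by time $t$ is
$$g(t)=\max_{b\in K\cup\{p\}}\varphi_b(t).\tag{1}$$
The function $g$ grows by 0 or 1 per time step and satisfies $g\le N_J$. In particular, *adding a cut never increases a load*.

Let $F_J(t)$ count the elements outside $J$ in $(t,i_p]$. If $J$ is uncut, its load is 0 for $t\ge i_p$. For $t<i_p$ it is
$$N_J(t)-\varphi_p(t)=\min\{N_J(t),F_J(t)\}.\tag{2}$$

**Lemma 2.** *To prove Theorem 1, it suffices to give a deterministic polynomial-time $(4+o(1))$-approximation, as $n\to\infty$, for instances with $\sqrt n\le\kappa\le n$.*

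*Proof.* Choose $q\ge n$ large enough in terms of $\varepsilon$. Replace each element by $q$ consecutive copies, and replace $\kappa$ by $q\kappa$.

A partition of the original instance gives one of the new instance at the same cost. By (2), the new load at time $qt$ is $qL(t)$, and it is linear between consecutive multiples of $q$. So feasibility is preserved.

Conversely, take a feasible partition of the new instance. Move each block end forward to the last copy of the same element, and delete empty blocks. At time $qt$, consider the first unfinished block of any color. The move does not increase its value of $N$ and does not change its value of $F$. We thus obtain a feasible partition of the original instance at no greater cost. ∎

From now on $\sqrt n\le\kappa\le n$, and all inequalities are for sufficiently large $n$. Put $\lambda=\lceil\log_2 n\rceil$ and
$$D=\kappa\lambda^{-0.25},\qquad u=\kappa\lambda^{-1.1}.$$
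Let $\theta$, $\Gamma$ and $\eta$ be the smallest powers of two that are at least $\kappa\lambda^{-0.6}$, $\lambda^3$ and $\lambda^{-0.95}$, respectively.

A quantity is *tame* if it is at most $2^{O(\log^2\lambda)}$. An integer is *round* if it equals $a2^j$ for integers $1\le a\le2\Gamma$ and $j\ge0$. Every integer $b\ge1$ has a round number in $[b-b/\Gamma,\,b]$. The number $Q$ of round numbers up to $n$ is $O(\lambda^4)$.

**The Linear Program:** A block is *admissible* if its own load never exceeds $\kappa$. Put $y_B(t)=\min\{N_B(t),\theta\}$ if $B$ is open at $t$, and $y_B(t)=0$ otherwise. Our program has one variable for each admissible block:
$$\min\sum_B w_Bx_B\quad\text{s.t.}\quad\sum_{B\ni i}x_B=1\ \ \forall i,\qquad\sum_B y_B(t)\,x_B\le\kappa+\theta\ \ \forall t,\qquad x\ge0 .$$
Let LP denote its value.

**Useful Lemmas:** The first lemma collects the facts we need about this program.

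**Lemma 3.** *We have $\mathrm{LP}\le\mathrm{OPT}$. Moreover, in a partition into admissible blocks, at most one block open at time $t$ has $N_B(t)>2\kappa$.*

*Proof.* The runs of an optimal output are admissible. For $t\le\kappa$ their constraint at time $t$ is trivial. For larger $t$, stop the output after $t-\kappa$ elements. All of these lie in $[1,t]$, so exactly $\kappa$ elements of $[1,t]$ remain. No block open at $t$ has been completed, and at most one has been started. Hence $\sum_B y_B(t)\le\kappa+\theta$.

For the second claim, let $B$ and $B'$ be open at $t$, each with more than $\kappa$ arrived elements. Suppose $B$ receives its $(\kappa+1)$-st element first, at time $\tau$. Admissibility and (2) give $F_B(\tau)\le\kappa$. Therefore $N_{B'}(t)\le N_{B'}(\tau)+\kappa\le2\kappa$. ∎

The next lemma is used only in the analysis.

**Lemma 4.** *There is a partition $O^*$ of cost at most $(3+o(1))\mathrm{OPT}$ such that every refinement of $O^*$ satisfies the following at every time $t$.*

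- *$L(t)\le\kappa-u$.*
- *If some color has load at least $\theta$ at time $t$, then $L(t)\le\kappa-\theta$.*

*Proof.* Start from an optimal partition $O$. Suppose the load of a block $B$ reaches $x$ at some time. To *trim $B$ by $x$*, cut it at $x$ and at the largest $b$ with $h_p-h_b\ge x$.

We claim that trimming lowers the load of $B$ by at least $x$ whenever that load was at least $x$. Let $t$ be such a time and let $q=N_B(t)$. Then $q\ge x$. Also $q\le b$, since $h_p-h_q\ge F_B(t)\ge x$. If $\varphi_p(t)=0$, we gain $\varphi_x(t)=x$. Otherwise
$$\varphi_b(t)\ge\min\{q,\varphi_p(t)+x\}=\varphi_p(t)+x .$$
This proves the claim.

Trim by $\theta$ every block of $O$ whose load reaches $\theta$. This costs at most $2\,\mathrm{OPT}$. It gives both assertions at every time when some block of $O$ has load at least $\theta$.

Now let $x<\theta$ be a power of two. By (2), the times at which a given block of $O$ has load at least $x$ form an interval. Let $n_x(t)$ count the intervals containing $t$. Set $q_x=\lambda^{1.05}$ if $x\le\kappa/\lambda^2$, and $q_x=\lambda^{0.05}$ otherwise.

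Taking each interval to the extent $1/q_x$ covers each $t$ at least $\lfloor n_x(t)/q_x\rfloor$ times. Interval matrices are totally unimodular [17]. So some set of blocks of total weight at most $\mathrm{OPT}/q_x$ achieves the same coverage. Trim these blocks by $x$. Over all $x$ this costs $o(\mathrm{OPT})$, because only $O(\log\lambda)$ values of $x$ exceed $\kappa/\lambda^2$.

Consider a time $t$ at which all loads in $O$ are below $\theta$. We may assume that the total load of $O$ is at least $\kappa/2$, so $\sum_x x\,n_x(t)\ge\kappa/2$. The largest of several distinct powers of two is at least half their sum. The total load therefore falls by at least $\frac12\sum_x x\lfloor n_x(t)/q_x\rfloor$.

One of the two ranges of $x$ contributes at least $\kappa/4$ to $\sum_x x\,n_x(t)$. Accordingly, the load falls by at least
$$\frac{\kappa}{8\lambda^{1.05}}-\frac{\kappa}{\lambda^2}\qquad\text{or}\qquad\frac{\kappa}{8\lambda^{0.05}}-\theta .$$
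Both quantities exceed $u$. Further cuts only lower loads. ∎

## 3 Algorithm and Analysis Overview

The algorithm first rounds the linear program to a partition $X$ of cost $(1+o(1))\mathrm{OPT}$. This partition may be infeasible. However, if each open block is counted for at most $\theta$ elements, it overfills the buffer by at most $D$. In particular, only $O(\lambda^{0.6})$ open blocks have $\theta$ or more arrived elements at any time. We call these blocks big.

We then add cuts to $X$ by dynamic programming. The cuts of $O^*$ are one feasible choice, and we find a choice that is essentially no more expensive. This gives the ratio $1+3$.

The dynamic program follows each big block individually. For the other blocks it records only the total number of cleared elements, with relative error $\lambda^{-0.9}$. At this accuracy a subproblem can be described with $o(\log n)$ bits, provided that it depends on only a few ancestors in the recursion. We build a recursion tree with that property.

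The two guarantees of Lemma 4 absorb the error. If no color has a large load, the small blocks need to clear only $O(D)$ elements, so the error is below $u$. Otherwise they may need to clear $O(\kappa)$ elements, but then the slack is $\theta$, which again exceeds the error.

## 4 Algorithm

**Step (i): Round the linear program.** For each color, an optimal solution $x$ is a unit flow along that color's elements. Decomposing it into paths gives a distribution over partitions of the color with marginals $x_B$.

Imagine sampling the colors independently. Let $Y(t)$ be the sum of $y_B(t)/\theta$ over sampled blocks. Let $Y_{-B}(t)$ be the same sum without the color of $B$. Put $\mu=\kappa/\theta+1$ and $\beta=D/(16\kappa)$, and define
$$\psi_B=\exp\Big(\beta\Big(Y_{-B}(z_B-1)-\mu-\frac{D}{4\theta}\Big)\Big),$$
$$\Phi=\sum_{B\text{ sampled}}w_B(1+Q\psi_B)+2\,\mathrm{LP}\sum_{t=1}^n2^{Y(t)-\lambda^2}.$$
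Every term factors over the colors. The method of conditional expectations, run with polynomial precision, therefore finds an outcome with $\Phi\le(1+o(1))\,\mathbb E[\Phi]$.

Call a block of this outcome *bad* if $\psi_B\ge1$. Cut every bad block at all round numbers below its size. Let $X$ be the resulting partition.

Steps (ii)–(v) are run for each *offset* $o\in\{1,\dots,\ell\}$, where $\ell=\lceil\log_2\lambda\rceil$.

**Step (ii): Define plans.** Put
$$P=\Gamma^\ell,\qquad\Delta=\theta/\Gamma^o,\qquad\rho=\Delta/\Gamma,\qquad\delta=\rho/\Gamma .$$
These are integer powers of two, and both $P$ and $\kappa/\delta$ are tame. The *thresholds* are 0 and the integers among $\rho,\rho/P,\rho/P^2,\dots$. A *layer* is an interval $(r,r']$ between consecutive thresholds.

For $s=1,\dots,T=\lceil n/\delta\rceil$, *slot* $s$ is the time interval $((s-1)\delta,s\delta]$. "At slot $s$" means at time $s\delta$. For a block $J=\{i_1<\dots<i_p\}$ of $X$, put
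$$e_J=\lceil i_{\min\{\theta,p\}}/\delta\rceil,\qquad f_J=\lceil i_p/\delta\rceil-1 .$$
The block is *small* at those slots before $e_J$ at which it is open. It is *big* at slots $e_J,\dots,f_J$, and *closed* afterwards.

We encode cuts of $J$ in two ways. Each gives *credit*, which will be a lower bound on a number of cleared elements.

*Light agents.* Block $J$ has one light agent for each layer $(r,r']$, with *size* $r'$ and *end* $e_J$. Its *candidates* are the round numbers $b\in(r,r']$ with $b<p$ and $\lceil i_b/\delta\rceil<e_J$. The slot $\lceil i_b/\delta\rceil$ is the *mark* of $b$. Agents without candidates are discarded.

Choosing a candidate costs $w_J$. At a slot $s$ before its end, the agent's credit is the largest $b-r$ over chosen candidates with mark at most $s$. If there is no such candidate, the credit is 0.

*Tracks.* If $p>\rho$, let $A_J(s)=\lfloor\max\{N_J(s\delta)-\rho,0\}/\delta\rfloor$. A *track* is a sequence $a(0)=0,a(1),\dots,a(f_J)$ with increments in $\{0,1\}$ and $a(s)\le A_J(s)$. Its credit at slot $s$ is $\delta\max\{a(s)-1,0\}$.

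The track *rises* at $s$ if $a(s)>a(s-1)$. It *stops* at $s\le f_J$ if it rises at $s-1$ but not at $s$. Each stop costs $w_J$. We impose two restrictions.

- **(T1)** Before $e_J$, the track rises only at its *marks*. These are the slots $s<e_J$ with $A_J(s)\ge1$ that meet $(i_b-\theta,i_b]$ for some $b\le\min\{\theta,p\}$ that is a multiple of $\delta$ or equals $p$.
- **(T2)** While $J$ is big, $a(s)\ge A_J(s)-2\kappa/\delta$.

The part of the track up to slot $\min\{e_J,f_J\}$ is the *head* of $J$. We regard the head as another agent, with end $e_J$. Before its end, its credit is that of the track.

Thus every agent has credit that starts at 0, increases only at its marks, and is nondecreasing before its end. From its end onwards, an agent's credit is defined to be 0. An agent is *alive* at $s$ if its first mark is at most $s$ and its end is greater than $s$.

A *plan* chooses candidates for all light agents and a track for every block with $p>\rho$. Let $C_{\rm ag}(s)$ be the total credit of the agents at slot $s$. Let $C_{\rm big}(s)$ be the total credit of the tracks of big blocks. Define
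$$\mathrm{dem}(s)=(s+1)\delta-\kappa-\sum_{J\text{ closed at }s}|J| .$$
A plan is *valid* if $C_{\rm ag}(s)+C_{\rm big}(s)\ge\mathrm{dem}(s)$ at every slot.

**Step (iii): Thin the marks.** The *anchor* of a light agent is the slot, among those at which it is alive, that is divisible by the highest power of two.

For each anchor, list the marks and ends of its agents, each weighted by its agent's size. Let $W$ be the total weight. Greedily choose a grid of at most $2+W\Gamma^2/\kappa$ slots that contains the first and last listed slots and has weight at most $\kappa/\Gamma^2$ strictly between consecutive grid slots.

Round these marks up to the grid and these ends down to it. Discard candidates whose mark is no longer before their agent's end. Heads are unchanged.

After thinning, let $\Pi(s)$ be the set of marks and ends of the agents alive at $s$. Put $M=1+\max_s|\Pi(s)|$.

**Step (iv): Build a tree.** The nodes are intervals of slots. The root is $[1,T]$, and the leaves are single slots. A node $[x,y]$ *split at $m$* has children $[x,m]$ and $[m+1,y]$. A slot $j$ is *inside* $[x,y]$ if $x<j\le y$.

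We split the nodes from the top down. Given a node $v$, each proper ancestor at distance $d$, split at $m$, places weight $(3/2)^d$ on every point of $\Pi(m)$ inside $v$. Split $v$ at $j-1$, where $j$ is a weighted median of these points. If there are no such points, split anywhere. Put $H=1+\lceil\log_{3/2}(6M)\rceil$.

**Step (v): Dynamic programming.** Put $\nu=\delta/M$. Let $\mathcal V$ consist of 0 and the numbers $\nu a2^j\le2\kappa$ with integers $1\le a\le2/\eta$ and $j\ge0$. Put $R=|\mathcal V|$. For a node $v=[x,y]$ we use three kinds of data.

- A *state* at slot $s$ records, for each block big at $s$, the value $a(s)$ and whether the track rises at $s$. The value must satisfy $a(s)\le A_J(s)$ and (T2).
- A *promise* is a nondecreasing function $U:\{0,\dots,x-1\}\to\mathcal V$ with $U(0)=0$ that increases only at points of $\Pi(x-1)$.
- A *supply* is a nondecreasing function $S$ on $v$ whose values are multiples of $\nu$ in $[0,2\kappa]$. It has at most $HR$ increases, all at points of $\Pi(y)$.

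There is a table entry for each node $v$, pair of states at $x-1$ and $y$, promise $U$ and supply $S$. An entry is either empty or stores a partial plan consistent with the two states. The partial plan contains the choices of all agents ending in $v$, and all track steps at slots $s\in v$ with $e_J<s\le f_J$. It satisfies two conditions.

- **(P1)** At each $s<x$, the agents ending in $v$ have total credit at least $U(s)$.
- **(P2)** At each $s\in v$, their total credit plus $S(s)+C_{\rm big}(s)$ is at least $\mathrm{dem}(s)$.

At a leaf $s$, check that the two states give a legal step for every block that is big at both $s-1$ and $s$, and pay for the stops. Check (P2), in which the agents ending at $s$ contribute nothing. Then make these agents' choices using Lemma 9 below.

At a node split at $m$, try every state at $m$ and all promises $U_1,U_2$ for the children such that $U\le U_1+U_2$ on the slots before $x$. Give supply $S+U_2$ to the left child and supply $S$ to the right child, restricted to their intervals. Skip the combination if either is not a legal supply or either entry is empty. Store the cheapest union found.

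Conditions (P1) and (P2) hold by induction. So the root entry with zero supply, if nonempty, is a valid plan. Take the cheapest such plan over all offsets. Convert it to cuts of $X$ by Lemma 6, and output the blocks as in Lemma 1.

## 5 Analysis

We first analyze $X$ and show that valid plans give feasible partitions. We then show that the dynamic program does as well as any plan with enough spare credit. Finally, we construct such a plan from $O^*$.

**Lemma 5.** *The partition $X$ costs at most $(1+o(1))\mathrm{OPT}$. At every time $t$,*
$$\sum_{J\in X\text{ open at }t}\min\{N_J(t),\theta\}\le\kappa+D\le2\kappa.\tag{3}$$

*Proof.* Each of $Y(t)$ and $Y_{-B}(t)$ is a sum of independent $[0,1]$ variables, with mean at most $\mu\le2\kappa/\theta$. Hence
$$\mathbb E[\psi_B]\le\exp\Big(\mu\beta^2-\frac{\beta D}{4\theta}\Big)\le\exp\Big(-\frac{D^2}{128\kappa\theta}\Big)=e^{-\Omega(\lambda^{0.1})},\qquad\mathbb E[2^{Y(t)}]\le e^\mu .$$
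The variable $\psi_B$ is independent of whether $B$ is sampled. Thus $\mathbb E[\Phi]\le(1+o(1))\mathrm{LP}$. The cost of $X$ is at most $\Phi$, which proves the first claim. Since $\Phi<2\,\mathrm{LP}$, we also have $Y(t)<\lambda^2$ for all $t$.

Fix $t$. Among the open blocks that are not bad, let $B$ be the one that ends first. The others have different colors and are still open at $z_B-1\ge t$. Together these blocks therefore contribute at most $\theta\,Y_{-B}(z_B-1)+\theta\le\kappa+D/4+2\theta$ to (3).

After cutting, the open part of a bad block $B$ has at most $N_B(t)/\Gamma$ arrived elements. By Lemma 3, all but one of the open sampled blocks satisfy $N_B(t)\le(2\kappa/\theta)\,y_B(t)$. So bad blocks contribute at most $\theta+2\kappa Y(t)/\Gamma\le\theta+2\kappa/\lambda$. The total is at most $\kappa+D$. ∎

**Lemma 6.** *Every plan has $C_{\rm ag}(s)\le2\kappa$ at every slot. A valid plan of cost $C$ yields a feasible partition of cost at most $\mathrm{cost}(X)+C$.*

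*Proof.* Thinning only lowers credits, so it suffices to consider the unthinned agents. Cut $J$ at every chosen candidate, and at $\rho+\delta a(s)$ whenever its track stops at $s$. Let $g$ be given by (1), and fix a slot $s'$ at which $J$ is open.

A chosen candidate $b$ with mark at most $s'$ has $g(s'\delta)\ge b$. So a light agent's credit is at most the number of indices in its layer that do not exceed $g(s'\delta)$.

Suppose $a(s')\ge1$. Take the last maximal sequence of consecutive rises that starts by slot $s'$. Let it end at slot $s$, and put $b=\rho+\delta a(s)$. Then $i_b\le s\delta$.

- If $s<f_J$, then $b$ is a cut, and $g(s'\delta)\ge\min\{b,\,b-(s-s')\delta\}=\rho+\delta a(s')$.
- If $s=f_J$, then $i_p\le(s+1)\delta$ and $p\ge b$. Hence $g(s'\delta)\ge\varphi_p(s'\delta)\ge\rho+\delta(a(s')-1)$.

In both cases the track's credit is at most $g(s'\delta)-\rho$. So the total credit from $J$ is at most $g(s'\delta)\le N_J(s'\delta)$. Only small blocks contribute to $C_{\rm ag}$, so (3) gives the first claim.

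If the plan is valid, at least $(s+1)\delta-\kappa$ elements are cleared by time $s\delta$. This holds trivially for $s=0$ as well. Hence $L(t)\le\kappa$ for $s\delta\le t<(s+1)\delta$. ∎

**Lemma 7.** *The number $M$ is tame. Thinning lowers the total credit of any plan by at most $\kappa/\Gamma$ at each slot.*

*Proof.* Consider the light agents alive at slot $s$ before thinning. Each belongs to a small block $J$ and has size at most $P\,N_J(s\delta)$. The sizes within one block are distinct powers of two. By (3), the total size of these agents is at most $4P\kappa$. Applying this at an anchor gives $W\le4P\kappa(Q+1)$, so every grid has tame size.

Suppose an agent alive at $s$ has an anchor divisible by $2^j$ but not by $2^{j+1}$. Then it is alive at no other multiple of $2^j$. Its anchor is therefore the nearest multiple of $2^j$ on one side of $s$. Thus the agents alive at $s$ have at most $2\lambda+2$ anchors. Thinning only shrinks the interval in which an agent is alive, so light agents contribute a tame number of points to $\Pi(s)$.

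A block whose head is alive at $s$ is small and has at least $\rho$ arrived elements. There are at most $2\kappa/\rho$ such blocks, and each has $O((\theta/\delta)^2)$ marks. So $M$ is tame.

If thinning changes an agent's credit at $s$, then the agent was alive at $s$. Moreover, one of its marks or its end lay strictly between the consecutive grid slots $j\le s<j'$ of its anchor. The total size of such agents is at most $(2\lambda+2)\kappa/\Gamma^2\le\kappa/\Gamma$. ∎

It follows that $H=O(\log^2\lambda)$ and $R=O(\lambda^{0.95}\log^2\lambda)$.

**Lemma 8.** *Suppose $v$ lies at distance at least $H$ below a node split at $m$. Then no point of $\Pi(m)$ is inside $v$.*

*Proof.* If a node has total weight $\omega$, each child has total weight at most $\frac32\cdot\frac\omega2+\frac32M$. By induction, every total is at most $6M$. A point of $\Pi(m)$ inside $v$ would have weight at least $(3/2)^H>6M$. ∎

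**Lemma 9.** *Fix a leaf $s$, its states and a promise $U$. Suppose the agents ending at $s$ have choices of cost $C$ that are consistent with the state at $s$ and give credit at least $U/(1-\eta)$. Then in polynomial time we find consistent choices of cost at most $C$ that give credit at least $U$.*

*Proof.* Credits are nondecreasing before $s$. So it suffices to test the at most $R$ slots at which $U$ increases. Consider vectors indexed by these slots, whose entries are 0 or powers of $1+\eta/(2\lambda)$ in $[1,2n]$. There are $\lambda^{O(R)}=n^{o(1)}$ such vectors.

For one agent, finding the cheapest choice whose credit dominates a given vector is a shortest-path problem over the slots. For a light agent, a vertex records the last candidate chosen. For a head, it records $a(\cdot)$ and whether the track just rose.

Place the at most $2n$ agents at the leaves of a balanced binary tree. For each internal node and vector, store the cheapest pair of child entries whose vectors sum to at least that vector. At the root, return the cheapest entry that dominates $U$, if there is one.

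Round the credits of the assumed choices down at each level of this tree. Every nonzero value is at least 1, so the total loss is a factor of at most $(1+\eta/(2\lambda))^{\lambda+3}\le1/(1-\eta)$. Hence a suitable root entry of cost at most $C$ exists. ∎

Call a plan *robust* if, at every slot,
$$(1-\lambda^{-0.9})\,C_{\rm ag}(s)+C_{\rm big}(s)\ge\mathrm{dem}(s)+\delta .$$

**Lemma 10.** *The dynamic program runs in polynomial time. If a robust plan of cost $C$ exists, it returns a valid plan of cost at most $C$.*

*Proof.* By (3), at most $2\lambda^{0.6}$ blocks are big at any slot. Each has a tame number of possible records in a state. A promise or supply is specified by $O(HR)$ choices, each from a set of tame size. So each node has $2^{O(\lambda^{0.95}\log^6\lambda)}=n^{o(1)}$ entries and combinations. Together with Lemma 9, this bounds the running time.

Fix a robust plan. Write $\lfloor z\rfloor_{\mathcal V}$ for $z\in[0,2\kappa]$ rounded down to $\mathcal V$. This value is at least $(1-\eta)z-\nu$. It is at least $(1-\eta)z$ when $z$ is a multiple of $\nu$.

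Define promises from the bottom up. At a leaf $v$, let $U_v$ be $1-\eta$ times the credit of the agents ending there, rounded down to $\mathcal V$. At a node $v$ with children $v_1,v_2$, let $U_v=\lfloor U_{v_1}+U_{v_2}\rfloor_{\mathcal V}$ on the slots before $v$.

These are legal promises. Indeed, for $v=[x,y]$, the function $U_v$ increases only at marks before $x$ of agents ending in $v$. Such agents are alive at $x-1$.

Let $S_v$ be the sum, restricted to $v$, of $U_{v'}$ over the right children $v'$ of those ancestors whose left child contains $v$. Its values are multiples of $\nu$, and they are at most $2\kappa$ by Lemma 6. It increases only at marks of agents alive at $y$. If the parent of $v'$ lies at distance at least $H$ above $v$, then $U_{v'}$ is constant on $v$ by Lemma 8. So $S_v$ has at most $HR$ increases and is a legal supply.

It remains to bound the supply at a leaf $s$. An agent with positive credit at $s$ ends in exactly one of the right children $v'$ that define this supply. Let the parent of $v'$ be split at $m$. The agent is alive at $m$, so its end belongs to $\Pi(m)$.

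By Lemma 8, a descendant of $v'$ at distance at least $H$ below this parent contains at most one slot of $\Pi(m)$. Hence at most one of its leaves promises a positive value at $s$. That value reaches the descendant without further loss. Above the descendant, at most $H$ roundings occur, each losing a factor of at most $1-\eta$.

At most $M$ leaves contribute at $s$, since they all lie in $\Pi(s)$. So the supply at leaf $s$ is at least
$$(1-\eta)^{H+2}C_{\rm ag}(s)-M\nu\ \ge\ (1-\lambda^{-0.9})\,C_{\rm ag}(s)-\delta .$$

Robustness now gives (P2) at every leaf, using the states of the fixed plan. Lemma 9 applies at each leaf, and our promises and supplies obey the recurrence. By induction, each corresponding entry is nonempty and costs at most the matching part of the fixed plan. ∎

**Lemma 11.** *For some offset there is a robust plan of cost at most $(3+o(1))\mathrm{OPT}$.*

*Proof.* Let $Z$ be the common refinement of $X$ and $O^*$. It is obtained by cutting each $J\in X$ at a set $K_J$, where $\sum_Jw_J|K_J|\le\mathrm{cost}(O^*)$. Let $g_J$ be the corresponding function (1).

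Call a cut $b\in K_J$ *near* a positive threshold $r$ if $r<b\le\Gamma r$. These ranges are disjoint for different offsets. Choose an offset for which the near cuts have total weight at most $\mathrm{cost}(O^*)/\ell$.

*The plan.* We first work with the unthinned agents. For each $b\in K_J$ with $b\le\rho$, choose the largest round number not exceeding $b$, provided it is a candidate. For each cut near a threshold $r$, also choose $r$, provided it is a candidate.

If $p>\rho$, round the cuts $b>\rho$ of $K_J$ down to multiples of $\delta$, obtaining a set $K'$. Put
$$g'=\max_{b\in K'\cup\{p\}}\varphi_b,\qquad a(s)=\big\lfloor\max\{g'(s\delta)-\rho,0\}/\delta\big\rfloor .$$
The increments of $a$ lie in $\{0,1\}$, and $a\le A_J$.

Rounding a cut lowers its function $\varphi_b$ by at most $\delta$. Consequently,
$$\text{the track's credit at a slot }s\le f_J\text{ is at least }\varphi_b(s\delta)-\rho-3\delta\tag{4}$$
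for every $b\in K_J\cup\{p\}$ with $b>\rho$.

We also have $g'\ge g_J-\rho$ and $N_J-g_J\le\kappa$. Thus $A_J(s)-a(s)\le(\kappa+\rho)/\delta+1$, which gives (T2).

For (T1), suppose the track rises at $s<e_J$. Then $A_J(s)\ge1$, and some time $\tau$ in slot $s$ satisfies $h_b<\tau\le i_b$ for some $b\in K'\cup\{p\}$. Put $b^*=\min\{b,\theta\}$. Then $\tau>h_b\ge i_{b^*}-\theta$. Also $\tau\le i_{b^*}$, using $s<e_J$ when $b>\theta$. So $s$ is a mark.

If the track stops at $s$, then $g'$ pauses at a positive value during slot $s$. By (1), this value is some $b\in K'$, since $p$ is not reached before time $i_p$. It satisfies $b=\rho+\delta a(s)$. Different stops have different values of $a(s)$, so there are at most $|K'|$ stops. The plan therefore costs at most $(1+1/\ell)\,\mathrm{cost}(O^*)=(3+o(1))\mathrm{OPT}$.

*Credit from one block.* Fix a slot $s$, and put $t=s\delta$ and $t'=t-\Delta$. If $t'\le0$ or $t>n$, then $\mathrm{dem}(s)+\delta\le0$ and there is nothing to prove. Otherwise, let $J$ be open at $t$ and put $y=\min\{N_J(t),\theta\}$. We claim that
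$$\text{the total credit from }J\text{ at slot }s\text{ is at least }g_J(t')-4y/\Gamma.\tag{5}$$

Assume $g_J(t')=\varphi_b(t')>0$, where $b\in K_J\cup\{p\}$. There are three cases.

1. Suppose $b>\Delta$. Then $\varphi_b(t)>\Delta$, so $y\ge\Delta$. By (4), the loss is at most $\rho+3\delta\le2y/\Gamma$.

2. Suppose $b\le\Delta$ and $J$ is big. Then $y=\theta$. The loss is at most $\rho+3\delta\le2y/\Gamma$, trivially if $b\le\rho$ and by (4) otherwise.

3. Suppose $b\le\Delta$ and $J$ is small. Then $i_b=h_b+b<t$, so $b\le y$ and $b\ne p$. Every round number up to $\min\{b,\rho\}$ is a candidate with mark at most $s$. Let $r$ be the largest threshold below $b$. The light agent or track responsible for $b$ gives credit at least $b-r-3b/\Gamma$. If $b$ is not near $r$, then $r\le b/\Gamma$. If it is near $r$, the chosen candidate $r$ gives a further $r-r/P\ge r-b/\Gamma$ in the preceding layer. Either way the credit is at least $b-4b/\Gamma$.

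This proves (5).

*Robustness.* Now thin the plan. Put $\zeta=\kappa/\Gamma$, so that $\delta,\Delta\le\zeta=o(u)$. Let $\sigma=\kappa-L_Z(t')$ be the slack of $Z$ at time $t'$. By Lemma 4, $\sigma\ge u$. Put
$$G=\mathrm{dem}(s)+\delta-C_{\rm big}(s).$$
We must show that $(1-\lambda^{-0.9})\,C_{\rm ag}(s)\ge G$.

Summing (5) over the open blocks loses at most $8\zeta$, by (3). Thinning loses at most $\zeta$. Since $\sum_Jg_J(t')=t'-\kappa+\sigma$, we obtain
$$C_{\rm ag}(s)\ge G+\sigma-12\zeta\ge G+\sigma/2 .$$
It therefore suffices to prove $G\le\sigma\lambda^{0.9}/4$.

By the definition of the demand,
$$G=2\delta-\kappa+\sum_{J\text{ open}}N_J(t)-C_{\rm big}(s).$$
Apply (5) to the big blocks, whose credit comes only from tracks. Only $\Delta$ elements arrive in $(t',t]$. Hence
$$G\le\sum_{J\text{ small}}N_J(t)+\sum_{J\text{ big}}\big(N_J(t')-g_J(t')\big)-\kappa+11\zeta .$$
The terms of the second sum are loads in $Z$ at time $t'$.

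If all these terms are below $\theta$, then (3) gives
$$G\le D+11\zeta\le2\kappa\lambda^{-0.25}\le u\lambda^{0.9}/4 .$$
Otherwise Lemma 4 gives $\sigma\ge\theta$. The two sums are at most $2\kappa$ and $\kappa$, respectively, so
$$G\le3\kappa\le\theta\lambda^{0.9}/4 .$$
In both cases $G\le\sigma\lambda^{0.9}/4$, and the plan is robust. ∎

*Proof of Theorem 1.* By Lemmas 10 and 11, the algorithm finds a valid plan of cost at most $(3+o(1))\mathrm{OPT}$. By Lemmas 5 and 6, this plan gives a feasible partition of cost at most $(4+o(1))\mathrm{OPT}$. Lemma 1 turns the partition into an output for the given buffer size.

The linear program has $O(n^2)$ variables, and all steps are deterministic and take polynomial time. Lemma 2 completes the proof. ∎
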